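# A short convergence proof for distributed adaptive estimation of covariance matrix eigenvectors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the convergence and stability theorems of Bertrand and Moonen for the distributed adaptive covariance matrix eigenvector estimation (DACMEE) algorithm. As in their analysis, the statistics are fixed and exact, and the $Q+1$ largest eigenvalues of the local problems are assumed to remain uniformly separated. We show that the iterates then converge, up to phase factors, to $Q$ orthonormal eigenvectors of the network-wide covariance matrix. If the $Q+1$ largest eigenvalues of that matrix are distinct, its principal eigenvectors form the only stable equilibrium. Apart from the spectral theorem, the only result we quote is eigenvalue interlacing. All $Q$ columns are treated at once, and the same argument covers fully-connected and tree networks. It also gives a geometric rate and covers limits that lie in a repeated eigenspace.**

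***Index Terms*—Wireless sensor networks, distributed principal component analysis, Rayleigh–Ritz method, convergence analysis**

## I. Introduction

### A. Context and contribution

The DACMEE algorithm [1] lets the nodes of a sensor network estimate $Q$ eigenvectors of their joint covariance matrix while exchanging only $Q$-channel signals. The nodes take turns solving a small eigenvalue problem. The main result of [1] is that the iterates converge, provided that the $Q+1$ largest local eigenvalues stay uniformly separated. It comes with three further theorems, on monotonicity, vanishing steps and stability of equilibria.

We prove all four theorems under the assumptions of [1], without using any result from that paper. Let $e_i$ be the amount by which the objective function will still increase after iteration $i$, and let $W^i$ be the eigenvector residual of the iterate $X^i$. For a network of $K$ nodes, the convergence proof consists of three inequalities, valid for large $i$ and up to constant factors:

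$$
\|X^{i+1}-X^i\|_F^2\lesssim e_i-e_{i+1},\qquad
\|W^i\|_F^2\lesssim e_i-e_{i+K},\qquad
e_i\lesssim\|W^i\|_F^2 .
$$

The last two make $e_i$ decay geometrically, and the first then makes the steps summable. Each takes a few lines.

The main simplification is in the first inequality, which follows from interlacing applied to the *square* of the local matrix. The same inequality, applied to the centralized problem, keeps the iterates near the optimum once they are close to it.

### B. Relation to prior work

The only earlier proof we know under the same assumptions is the original one. It shows that the steps vanish by an induction over the columns [1, (59)–(93)]. It then derives the equilibrium equations in compressed coordinates and revisits them with error terms [1, (94)–(108)]. We need neither the induction nor the error terms.

The final step in [1] infers convergence from vanishing steps and residuals. That inference is valid when the possible limits are isolated up to phase, which the assumptions do not ensure (see Section V). Our proof does not use isolation. We keep two ideas from [1]: the updating node satisfies its own rows of the eigenvector equation, and monotonicity prevents a return to a suboptimal equilibrium.

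DACMEE was later included in the distributed adaptive signal fusion framework. The analysis in [2] uses continuity of solution sets, a constraint qualification and a finiteness condition. The analysis in [3] replaces the continuity assumption by sufficient-decrease and subgradient conditions on the local solver, and obtains a single limit when the stationary points are finite in number. These works cover many more problems than we do. For DACMEE, our argument needs no set-valued maps, Lagrange multipliers or finiteness condition, and the sufficient-increase inequality is proved directly.

Our tools are classical:

- Monotonicity of Ritz values underlies the analysis of Davidson-type and restarted methods [4], [5]. A related block relaxation method for one eigenvector is studied in [6].
- Bounding an angle by a residual divided by a gap is the simplest case of the Davis–Kahan theorem [7].
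- The third inequality above is Temple's inequality. We include its usual short proof, which also appears in the eigensolver analysis of [8].
- Combining sufficient increase, a residual bound and an error bound is a standard scheme in optimization [9], [10].

Our contribution is the short way in which these tools combine for DACMEE.

### C. Paper outline

Section II fixes notation. Section III describes the algorithm in fully-connected networks and states the theorems, and Section IV transfers them to trees. Section V gives an example that marks the limits of the results, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Problem statement

There are $K\ge2$ nodes. Node $k$ observes $M_k$ channels, and $M=\sum_kM_k$. The network-wide covariance matrix $R\ne0$ is an $M\times M$ Hermitian positive semidefinite matrix. We write $\lambda_n(A)$ for the $n$-th largest eigenvalue of a Hermitian matrix $A$, and set $\lambda_n=\lambda_n(R)$.

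Fix $1\le Q<M$. The target is a matrix $\hat X=[\hat x_1\ \dots\ \hat x_Q]$ of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_Q$. The objective function is

$$
J(X)=\operatorname{Tr}\{X^HRX\}. \tag{1}
$$

For an $M\times Q$ matrix $X$, we denote its $n$-th column by $x_n$ and the block of $M_k$ rows belonging to node $k$ by $X_k$. Unit eigenvectors carry an arbitrary phase, so we use the distance

$$
d(X,Y)=\min\{\|X-YD\|_F:\ D\text{ diagonal and unitary}\}. \tag{2}
$$

### B. Ritz values and Ritz vectors

We quote the interlacing (Poincaré separation) theorem [11, Sec. 4.3]: if $A$ is Hermitian and $Z$ has $p$ orthonormal columns, then

$$
\lambda_n(Z^HAZ)\le\lambda_n(A),\qquad n=1,\dots,p. \tag{3}
$$

Let $\mathcal S\subseteq\mathbb C^M$ be a subspace of dimension $s\ge Q$ with orthogonal projector $P$, and let $B=PRP$. Then $\mathcal S$ has an orthonormal basis $u_1,\dots,u_s$ with $Bu_n=\nu_nu_n$ and $\nu_1\ge\dots\ge\nu_s\ge0$. These are the *Ritz vectors* and *Ritz values* of $\mathcal S$, and we call the first $Q$ of them *principal*. By definition,

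$$
Ru_n-\nu_nu_n\perp\mathcal S. \tag{4}
$$

Since $B$ vanishes on $\mathcal S^\perp$, we have $\lambda_n(B)=\nu_n$ and $\lambda_n(B^2)=\nu_n^2$ for $n\le s$.

If the columns of $Z$ form an orthonormal basis of $\mathcal S$, the Ritz values are the eigenvalues of $Z^HRZ$, and $Z$ maps its eigenvectors to Ritz vectors. If $X$ has $Q$ orthonormal columns in $\mathcal S$, then $X^HRX=X^HBX$. Hence (3) gives

$$
\lambda_n(X^HRX)\le\nu_n\quad(n\le Q),\qquad \nu_n\le\lambda_n\quad(n\le s). \tag{5}
$$

We call $\mathcal S$ *$\epsilon$-separated* if $|\nu_n-\nu_m|\ge\epsilon$ whenever $n\le Q$ and $m\ne n$.

## III. The DACMEE algorithm in fully-connected networks

### A. Algorithm description

Define

$$
C_q(X)=\operatorname{Blkdiag}(X_1,\dots,X_{q-1},I_{M_q},X_{q+1},\dots,X_K),\qquad
\mathcal S_q(X)=\operatorname{Range}C_q(X). \tag{6}
$$

Up to the order of its columns, $C_q(X^i)$ is the compression matrix of [1, (16)].

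In iteration $i$, the updating node is $q=(i\bmod K)+1$. With $C=C_q(X^i)$, it factors $C^HC=\Lambda^H\Lambda$ and computes the matrix $\overline X$ of the $Q$ principal eigenvectors of $\Lambda^{-H}C^HRC\Lambda^{-1}$. The network then sets $X^{i+1}=C\Lambda^{-1}\overline X$ [1, Table I]. The columns of $C\Lambda^{-1}$ form an orthonormal basis of $\mathcal S_q(X^i)$, so the update can be stated as follows:

> The columns of $X^{i+1}$ are the principal Ritz vectors of $\mathcal S^i=\mathcal S_q(X^i)$, in order.

This statement also makes sense when $C$ is rank deficient. As in [1], phases are chosen to minimize $\|X^{i+1}-X^i\|_F$, so that

$$
\|X^{i+1}-X^i\|_F=d(X^{i+1},X^i). \tag{7}
$$

A *run* is any sequence generated in this way from an $X^0$ of rank $Q$, with ties broken arbitrarily. We use only three properties of (6):

- **(P1)** $\mathcal S_q(X)$ contains the columns of $X$.
- **(P2)** $\mathcal S_q(X)$ contains every vector that vanishes outside block $q$.
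- **(P3)** $C_q$ is continuous, and $\mathcal S_q(XT)=\mathcal S_q(X)$ for every invertible $T$.

By (P3), phases do not affect the subspaces $\mathcal S^i$. Without convention (7), the limits below therefore hold in the distance $d$.

### B. Convergence analysis

Throughout, $R$ is constant, the local covariance matrices are exact, and the links are ideal. The other assumptions of [1] are listed below. Each theorem names those that it needs.

- **(A1)** There is an $\epsilon>0$ such that every $\mathcal S^i$ of the run is $\epsilon$-separated [1, (40)].
- **(A2)** $g=\min_{n\le Q}(\lambda_n-\lambda_{n+1})$ is positive [1, Sec. II-A].
- **(A3)** The compression matrix has full column rank in every iteration of the run [1, Remark V].

The theorems are numbered as in [1].

**Theorem III.1.** *In any run and for $i\ge1$, the columns of $X^i$ are orthonormal and $(X^i)^HRX^i=\operatorname{diag}(\theta_1^i,\dots,\theta_Q^i)$, where $\theta_1^i\ge\dots\ge\theta_Q^i$ and $\theta_n^i\le\theta_n^{i+1}\le\lambda_n$. In particular, $J(X^{i+1})\ge J(X^i)$. This last inequality also holds for $i=0$ if $X^0$ has orthonormal columns.*

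*Proof:* The columns of $X^{i+1}$ are orthonormal Ritz vectors of $\mathcal S^i$, so $(X^{i+1})^HRX^{i+1}$ is diagonal with entries $\theta_n^{i+1}=\nu_n$. By (P1), we can apply (5) to $X=X^i$ whenever its columns are orthonormal. Summing over $n$ gives the claim on $J$. ∎

**Theorem III.2.** *If a run satisfies (A1), then for $i\ge1$,*

$$
\epsilon^2\|X^{i+1}-X^i\|_F^2\le4\lambda_1\big(J(X^{i+1})-J(X^i)\big). \tag{8}
$$

*In particular, $\|X^{i+1}-X^i\|_F\to0$.*

*Proof:* See Appendix VII-A. ∎

A matrix $X^*$ is an *equilibrium* if the constant sequence $X^i=X^*$ is a run. We call it *stable* if, for every $r>0$, all runs starting sufficiently close to $X^*$ satisfy $d(X^i,X^*)<r$ for all $i$ and $d(X^i,X^*)\to0$. As in [1, (103)], the perturbed starting points have orthonormal columns. By (P3), this loses no generality.

**Theorem III.3.**

*(a) The columns of every equilibrium are orthonormal eigenvectors of $R$.*

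*(b) Under (A2), $\hat X$ is an equilibrium, and up to phases it is the only stable one.*

*(c) Assume (A2), and let $X^*$ be an equilibrium with $d(X^*,\hat X)>0$ whose constant run satisfies (A1) and (A3). Then there are an $r>0$ and starting points arbitrarily close to $X^*$ from which every run reaches a distance of at least $r$ from $X^*$.*

*Proof:* See Appendix VII-C. ∎

Thus, under the assumptions of [1], a suboptimal equilibrium is unstable in both usual senses: some arbitrarily small perturbations prevent a return, and they also drive the run out of a fixed neighborhood.

We now state the main theorem. Its proof does not use Theorem III.3.

**Theorem III.4.** *If a run satisfies (A1), then $X^\infty=\lim_{i\to\infty}X^i$ exists. It is an equilibrium, and its columns are orthonormal eigenvectors of $R$. Moreover, there are constants $c>0$ and $0<\rho<1$, depending on the run, such that*

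$$
\|X^i-X^\infty\|_F\le c\rho^i\qquad\text{for all } i. \tag{9}
$$

*Proof:* See Appendix VII-B. ∎

*Remark I) Smallest eigenvalues:* The variant that selects the $Q$ smallest local eigenvalues is the above algorithm applied to the positive semidefinite matrix $\lambda_1I-R$. It is therefore covered too, with (A1) and (A2) imposed at the lower end of the spectra.

## IV. The DACMEE algorithm in networks with a tree topology

Removing node $q$ from a tree leaves one branch $\mathcal V_{lq}$ for each neighbor $l$. From this neighbor, node $q$ receives the sum of the compressed signals of the branch. We redefine $C_q(X)$ accordingly. Its first block column contains $I_{M_q}$ in block row $q$. For each neighbor $l$, it has one more block column, which contains $X_k$ in each block row $k\in\mathcal V_{lq}$. All other blocks are zero.

For $C=C_q(X^i)$, the matrix $C^HC$ is block diagonal, with blocks $I_{M_q}$ and $\sum_{k\in\mathcal V_{lq}}(X_k^i)^HX_k^i$. These are the matrices factored in [1, Table II], and the covariance matrix available at node $q$ is $C^HRC$. The update in that table is therefore again $X^{i+1}=C\Lambda^{-1}\overline X$, as in Section III-A.

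Property (P1) holds because $X=C_q(X)[X_q^T\ I_Q\ \dots\ I_Q]^T$. The first block column gives (P2). Replacing $X$ by $XT$ multiplies each other block column on the right by $T$, and $C_q$ is clearly continuous, which gives (P3). Hence Theorems III.1–III.4 hold for trees, with the same assumptions and the same proofs.

## V. Example

Take $K=2$, $M_1=M_2=4$, $Q=1$ and

$$
R=\begin{bmatrix}4I_4&F\\F&4I_4\end{bmatrix},\qquad F=\operatorname{diag}(3,2,1,1). \tag{10}
$$

The eigenvalues are $7,6,5,5,3,3,2,1$, so (A2) holds. For any angle $\phi$, let $v=[0\ \ 0\ \ \cos\phi\ \ \sin\phi]^T$ and $x=[v^T\ v^T]^T/\sqrt2$. In the orthonormal basis $\operatorname{Blkdiag}(I_4,v)$ of $\mathcal S_1(x)$, the local matrix is

$$
\begin{bmatrix}4I_4&v\\v^T&4\end{bmatrix}.
$$

Its eigenvalues are $5,4,4,4,3$, and the principal Ritz vector is $x$ itself. The same holds at node 2 by symmetry.

We obtain a continuum of equilibria whose constant runs satisfy (A1)–(A3). The assumptions therefore do not make the possible limits isolated. Nor do they force every run to converge to $\hat X$. The expectation in [1] that noise drives the algorithm to $\hat X$ in practice is an interpretation of Theorem III.3, and we do not claim it as a theorem.

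## VI. Conclusions

Viewing each DACMEE update as a Rayleigh–Ritz step reduces the convergence proof to three elementary inequalities. With fixed, exact statistics and uniformly separated local eigenvalues, they give geometric convergence to eigenvectors in fully-connected and tree networks. When the $Q+1$ largest eigenvalues of $R$ are distinct, the principal eigenvectors form the only stable equilibrium.

## VII. Appendix

### A. Proof of Theorem III.2

*Proof outline:* We test the old vectors in the new local eigenvalue equations. Interlacing bounds the error from above, and separation bounds it from below. We state the result for a general subspace so that it can be reused in Appendix VII-C.

**Lemma VII.1.** *Let $\mathcal S$ be $\epsilon$-separated, with principal Ritz vectors $U=[u_1\ \dots\ u_Q]$. Let $X$ have orthonormal columns in $\mathcal S$, with $X^HRX=\operatorname{diag}(\theta_1,\dots,\theta_Q)$ and $\theta_1\ge\dots\ge\theta_Q$. Then*

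$$
\epsilon^2d(X,U)^2\le4\lambda_1\big(J(U)-J(X)\big). \tag{11}
$$

*Proof:* Applying (3) to $B^2$ gives $\sum_{n\le Q}\|Bx_n\|^2=\operatorname{Tr}\{X^HB^2X\}\le\sum_{n\le Q}\nu_n^2$. Also, $x_n^HBx_n=\theta_n\le\nu_n\le\lambda_1$ by (5). Therefore

$$
\begin{aligned}
\sum_{n\le Q}\|Bx_n-\nu_nx_n\|^2
&=\sum_{n\le Q}\big(\|Bx_n\|^2-2\nu_n\theta_n+\nu_n^2\big)\\
&\le2\sum_{n\le Q}\nu_n(\nu_n-\theta_n)
\le2\lambda_1\big(J(U)-J(X)\big).
\end{aligned} \tag{12}
$$

Choose the phase of $u_n$ so that $c_n=u_n^Hx_n\in[0,1]$. Expanding $x_n$ in the Ritz basis gives

$$
\|Bx_n-\nu_nx_n\|^2=\sum_{m\ne n}(\nu_m-\nu_n)^2|u_m^Hx_n|^2
\ge\epsilon^2(1-c_n^2)\ge\epsilon^2(1-c_n)=\frac{\epsilon^2}{2}\|x_n-u_n\|^2. \tag{13}
$$

Summing (13) over $n\le Q$ and comparing with (12) proves (11). ∎

By (P1) and Theorem III.1, the lemma applies to $\mathcal S=\mathcal S^i$, $X=X^i$ and $U=X^{i+1}$. With (7), this gives (8). The right-hand side of (8) tends to zero because $J(X^i)$ is nondecreasing and bounded. ∎

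### B. Proof of Theorem III.4

*Proof outline:* Each block of the residual is zero once in every $K$ iterations, so the increase of $J$ over $K$ iterations bounds the residual. The residual in turn bounds all the remaining increase of $J$.

*Proof:* Let $i\ge1$. By Theorem III.1, each $\theta_n^i$ increases to a limit $\mu_n$. Define

$$
e_i=\sum_{n\le Q}(\mu_n-\theta_n^i),\qquad W^i=RX^i-X^i(X^i)^HRX^i .
$$

Then $e_i$ decreases to zero, $e_i-e_{i+1}=J(X^{i+1})-J(X^i)$, and the columns of $W^i$ are $w_n^i=Rx_n^i-\theta_n^ix_n^i$.

*Upper bound on the residual.* By (4) and (P2), in any run,

$$
W_q^{j+1}=0\qquad\text{if node $q$ updates in iteration $j$.} \tag{14}
$$

For each $k$, one of $W_k^{i+1},\dots,W_k^{i+K}$ is therefore zero. Telescoping and the Cauchy–Schwarz inequality give

$$
\|W_k^i\|_F^2\le K\sum_{j=i}^{i+K-1}\|W_k^{j+1}-W_k^j\|_F^2 .
$$

The matrix $X^j$ has spectral norm one and occurs four times in $W^j$. Replacing these occurrences one at a time shows that $\|W^{j+1}-W^j\|_F\le4\lambda_1\|X^{j+1}-X^j\|_F$. Summing over $k$ and using (8), we obtain

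$$
\|W^i\|_F^2\le\kappa\,(e_i-e_{i+K}),\qquad\kappa=64K\lambda_1^3/\epsilon^2. \tag{15}
$$

*Lower bound on the residual.* Choose $\delta>0$ so that none of the open intervals $(\mu_n-2\delta,\mu_n)$ contains an eigenvalue of $R$. Then $A=\mu_nI-R$ has no eigenvalue in $(0,2\delta)$, so $A^2-2\delta A$ is positive semidefinite. Put $a=\mu_n-\theta_n^i\ge0$. Since $Ax_n^i=ax_n^i-w_n^i$ and $w_n^i\perp x_n^i$,

$$
a^2+\|w_n^i\|^2=\|Ax_n^i\|^2\ge2\delta\,(x_n^i)^HAx_n^i=2\delta a .
$$

Once $e_i\le\delta$, we have $a\le\delta$ and hence $\|w_n^i\|^2\ge\delta a$. Summing over $n$ gives

$$
\delta e_i\le\|W^i\|_F^2. \tag{16}
$$

*Convergence.* From (15), (16) and $e_{i+K}\le e_i$, we get

$$
e_{i+K}\le\frac{\kappa}{\kappa+\delta}\,e_i\qquad\text{for all large }i. \tag{17}
$$

Thus $e_i=O(\rho^{2i})$ with $\rho=(\kappa/(\kappa+\delta))^{1/(2K)}<1$. By (8), $\|X^{i+1}-X^i\|_F=O(\rho^i)$. The steps are summable, so $X^\infty$ exists and (9) holds. Letting $i\to\infty$ in (15) gives $Rx_n^\infty=\mu_nx_n^\infty$.

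*The limit is an equilibrium.* Fix $q$. The columns of $X^\infty$ are orthonormal eigenvectors lying in $\mathcal S_q(X^\infty)$, so they are Ritz vectors of this subspace, with values $\mu_1\ge\dots\ge\mu_Q$. To see that they are the principal ones, let $v=C_q(X^\infty)b$ be orthogonal to them. For the iterations $i$ in which node $q$ updates, put

$$
v^i=\big(I-X^{i+1}(X^{i+1})^H\big)\,C_q(X^i)\,b .
$$

This vector lies in $\mathcal S^i$ and is orthogonal to its principal Ritz vectors, so $(v^i)^HRv^i\le(\theta_Q^{i+1}-\epsilon)\|v^i\|^2$. By (P3), $v^i\to v$. Hence $v^HRv\le(\mu_Q-\epsilon)\|v\|^2$, and all other Ritz values of $\mathcal S_q(X^\infty)$ are smaller than $\mu_Q$. ∎

### C. Proof of Theorem III.3

*Proof outline:* Equation (14) identifies the equilibria. Lemma VII.1 for the whole space controls the runs near $\hat X$. At any other equilibrium, a small rotation of one column increases $J$.

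*Proof (part a):* In a constant run every node updates, so (14) shows that every block of the residual is zero.

*Proof (part b):* By (A2), the space $\mathbb C^M$ is $g$-separated, with principal Ritz vectors $\hat X$. If $X^0$ has orthonormal columns, Lemma VII.1 and Theorem III.1 give, for $i\ge1$,

$$
g^2d(X^i,\hat X)^2\le4\lambda_1\big(J(\hat X)-J(X^i)\big)\le4\lambda_1\big(J(\hat X)-J(X^0)\big). \tag{18}
$$

With (7), this shows that a run starting at $\hat X$ is constant. It also shows that runs starting sufficiently near $\hat X$ stay in any prescribed neighborhood.

Suppose now that $J(\hat X)-J(X^0)\le g/2$. By Theorem III.1, $\lambda_n-g/2\le\theta_n^i\le\lambda_n$ for all $i\ge1$ and $n\le Q$. By (5), every Ritz value of $\mathcal S^i$ after the $n$-th is at most $\lambda_{n+1}\le\lambda_n-g$. So (A1) holds with $\epsilon=g/2$. By Theorem III.4, $\theta_n^i$ tends to an eigenvalue of $R$ in $[\lambda_n-g/2,\lambda_n]$, which can only be $\lambda_n$. Then (18) gives $d(X^i,\hat X)\to0$, and $\hat X$ is stable.

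Next, let $X^*$ be an equilibrium with $d(X^*,\hat X)>0$. Its columns are eigenvectors, with eigenvalues $\theta_1\ge\dots\ge\theta_Q$ satisfying $\theta_m\le\lambda_m$. Since $\lambda_1,\dots,\lambda_Q$ are simple, there is a first index $n$ with $\theta_n<\lambda_n$. No $\theta_m$ equals $\lambda_n$, so $\hat x_n$ is orthogonal to all columns of $X^*$.

Replace column $n$ of $X^*$ by $x_n^*\cos t+\hat x_n\sin t$, where $0<t<\pi/2$. The resulting matrix $X(t)$ has orthonormal columns and tends to $X^*$ as $t\to0$. Every run starting at $X(t)$ satisfies

$$
J(X^i)\ge J(X(t))=J(X^*)+(\lambda_n-\theta_n)\sin^2t>J(X^*). \tag{19}
$$

Such a run cannot converge to $X^*$, so $X^*$ is not stable.

*Proof (part c):* Choose $\gamma>0$ so that no sum of $Q$ eigenvalues of $R$ lies in $(J(X^*),J(X^*)+\gamma]$. By (A3), each $C=C_q(X)$ has full column rank for $X$ near $X^*$. The Ritz values of $\mathcal S_q(X)$ are then the eigenvalues of $(C^HC)^{-1/2}C^HRC(C^HC)^{-1/2}$, so they are continuous in $X$ there.

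By (A1) and (P3), there is thus an $r>0$ such that $d(X,X^*)<r$ implies both that $J(X)<J(X^*)+\gamma$ and that every $\mathcal S_q(X)$ is $\epsilon/2$-separated. A run from $X(t)$ that stayed in this neighborhood would satisfy (A1). By Theorem III.4 and (19), $\lim_iJ(X^i)$ would then be a sum of $Q$ eigenvalues in the excluded interval. Hence every such run leaves the neighborhood. ∎
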